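# A DICHOTOMY FOR THE EXTREME ORDER STATISTICS OF SMOOTH β-MIXING TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the $k$ largest of $n$ observations of a stationary time series reveal about its serial dependence when $k\to\infty$ and $k/n\to0$. The series are assumed to mix and to forget their past geometrically fast, to have smooth positive conditional densities in the tail and short clusters of extremes, and to have bivariate tails that converge at a polynomial rate. Squared GARCH(1,1) series with normal innovations qualify. For two such series with the same continuous marginal distribution, the laws of the $k$ largest order statistics are mutually contiguous if the tail empirical processes have the same limiting covariance function $r$, and asymptotically singular otherwise. In the first case the laws merge in total variation once any diverging number of the largest values is dropped. If the marginal distribution is known, $r$ can be estimated from these order statistics at the optimal rate $(\log k)^{-1/2}$, whereas the extremal index cannot be estimated consistently from them. The likelihood ratio against an independent sample grows like $k^{D+o_P(1)}$ with an explicit $D$.

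*Key words and phrases.* Contiguity, extremal index, GARCH process, statistical tail functional, tail empirical process, total variation, β-mixing.

## 1. Introduction

Most methods for assessing the risk of rare events start by sorting the data and keeping the largest values. The Hill estimator, generalized Pareto fits, extreme quantile estimators and most rules for choosing a threshold are of this kind. When the data form a time series, sorting discards the times at which the extremes occurred, but it does not remove all effects of the dependence. This paper identifies the effects that remain.

Let $(X_i)_{i\in\mathbb Z}$ be stationary with continuous distribution function (d.f.) $F$, put $U_i:=1-F(X_i)$, and let $k=k_n$ be an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. Under mixing and moment conditions the tail empirical process
$$k^{-1/2}\sum_{i=1}^n\big(1_{\{U_i\le kx/n\}}-kx/n\big),\qquad x\in[0,1],$$
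converges to a centered Gaussian process with some covariance function $r$ [Rootzén (2009)]. Drees (2000) proved weighted versions of this convergence. He deduced that Hadamard differentiable functionals of the tail empirical quantile function are asymptotically normal, with a variance in which the dependence enters only through $r$. For solutions of stochastic difference equations he found that the variances of the Hill and the maximum likelihood estimator are both $r(1,1)$ times their values under independence. See Drees and Rootzén (2010) and Kulik and Soulier (2020) for the further development of this theory.

The function $r$ is a coarse summary, since it involves only bivariate distributions and adds them up over all lags. The limit law of the few largest observations, by contrast, depends on the distribution of a whole cluster of extremes [Davis and Hsing (1995)], and in particular on the extremal index [Leadbetter (1983)]. Weak convergence does not decide whether a nonsmooth statistic, built for instance from the individual spacings, can recover such further features. Nor does it decide whether a procedure that works for one time series must work for another with the same $r$.

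Our main result settles both questions for the series that satisfy conditions (A1)–(A4) below. These require geometric mixing and forgetting, smooth conditional densities, short clusters and polynomially fast convergence of the bivariate tails. *For two such series with the same marginal d.f., the $k$ largest order statistics have mutually contiguous laws if their covariance functions agree, and asymptotically singular laws if they do not.* This holds for every intermediate sequence, and it includes the very largest observations, whose limit laws may differ. We also find the optimal rate at which $r$ can be recovered when $F$ is known, and the exact exponent of the likelihood ratio against independent data.

The theorem has the form of the dichotomies of Kakutani (1948), Feldman (1958) and Hájek (1958). Total variation approximations for order statistics of independent data are treated by Reiss (1989). Drees (2003) showed that asymptotic variances of tail estimators can be estimated from the order statistics alone by averaging over a logarithmic range of thresholds, and our estimator of $r$ uses that idea.

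The closest results on unordered dependent data that we know concern the broken sample problem. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) proved that i.i.d. pairs whose pairing is lost cannot be consistently distinguished from independent samples exactly when the $\chi^2$-information is finite and the maximal correlation is below one. Han and Niles-Weed (2024) obtained related bounds for permutation mixtures. In those papers the benchmark is an independent sample. Under tail dependence the $\chi^2$-information is infinite, and we have to compare two laws that are both asymptotically singular to that benchmark.

Section 2 states the results for uniform marginals and Section 3 translates them to statistical tail functionals. Section 4 treats GARCH and stochastic volatility series and derives the lower bounds. The proofs are given in Section 5.

## 2. Contiguity and singularity of uniform order statistics

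Put $V_i:=-\log U_i$. To cover models with a latent state, we allow auxiliary variables $W_i$ with values in a Polish space such that $Y_i:=(V_i,W_i)$ is stationary; they may be constant. Let $\beta(l)$ be the β-mixing coefficient between $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge l}$. Let $\mathcal G_i$ be the σ-field generated by all $W_j$ and by the $V_j$ with $j\ne i$. We write $\|\cdot\|$ for the total variation distance and $\|\cdot\|_2$ for $L^2$ and Hilbert–Schmidt norms.

We assume that there are constants $K\ge1$, $\eta\in(0,1)$, $v_0\in\mathbb N$ and $K_\rho<\infty$, $\rho>0$, with the following properties.

**(A1)** For all $m>l\ge1$ one has $\beta(l)\le K\eta^l$ and
$$E\big\|\mathcal L(Y_0\mid Y_{-m},\dots,Y_{-1})-\mathcal L(Y_0\mid Y_{-l},\dots,Y_{-1})\big\|\le K\eta^l .$$

**(A2)** On $(v_0,\infty)$ the conditional law of $V_0$ given $\mathcal G_0$ has a positive, continuously differentiable density $q$. For every $\rho>0$,
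$$S_\rho:=\sup\{|(\log q)'(v)|:\ v>v_0,\ |v-V_0|\le\rho\}$$
satisfies $E(S_\rho^4\mid V_0)\le K_\rho$ on $\{V_0>v_0\}$.

**(A3)** $P(U_j\le u\mid U_0\le u)\le K(\eta^j+u^{1/K})$ for all $j\ge1$ and $u\in(0,1]$.

**(A4)** There are functions $\Lambda_j$ such that, for all $j\ge1$ and $u,x,y\in(0,1]$,
$$\big|u^{-1}P\{U_0\le ux,\ U_j\le uy\}-\Lambda_j(x,y)\big|\le Ku^{1/K}.$$

The second part of (A1) is automatic if $(Y_i)$ is a Markov chain. Condition (A2) says that the other observations determine a large value only up to a multiplicative error with a smooth density. Condition (A3) keeps the clusters short. By (5.1) below and dominated convergence, the covariance function in condition (C2) of Drees (2000) is
$$r(x,y)=\min(x,y)+\sum_{j\ge1}\big(\Lambda_j(x,y)+\Lambda_j(y,x)\big).$$

In what follows $C,c>0$ and $\vartheta\in(0,1)$ are generic constants that depend only on the constants in the conditions. Put $u_0:=e^{-v_0-1}$.

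**Lemma 2.1.** *Under (A1)–(A3), $(U_0,U_j)$ has a density $\pi_j$ on $(0,u_0)^2$ for $j\neq0$. Let $\Gamma:=-1+\sum_{j\ne0}(\pi_j-1)$, regarded also as an integral operator. For $\phi,\psi\in L^2(0,u_0)$, extended by zero, and $0<u<u'\le u_0$,*
$$|\operatorname{Cov}(\phi(U_0),\psi(U_j))|\le C\vartheta^{|j|}\|\phi\|_2\|\psi\|_2,\tag{2.1}$$
$$\int_u^{u'}\!\!\int_0^{u_0}\Gamma^2\le C\big(1+\log(u'/u)\big),\tag{2.2}$$
$$c\|\phi\|_2^2\le\sum_{j\in\mathbb Z}\operatorname{Cov}(\phi(U_0),\phi(U_j))=\langle\phi,(I+\Gamma)\phi\rangle\le C\|\phi\|_2^2.\tag{2.3}$$
*If (A4) holds too, there is an even function $g$ with $\|g\|_1+\|g\|_2\le C$ such that $\Gamma^\infty(u,v):=(uv)^{-1/2}g(\log(v/u))$ satisfies*
$$\int_0^{u_0}\!\!\int_0^{u_0}(\Gamma-\Gamma^\infty)^2\le C,\qquad r(x,y)=\min(x,y)+\int_0^x\!\!\int_0^y\Gamma^\infty .\tag{2.4}$$

In particular, $r$ and $g$ determine each other. Let $P_n$ be the law of $(U_{1:n},\dots,U_{k:n})$, the $k$ smallest of $U_1,\dots,U_n$. Primes refer to a second time series.

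**Theorem 2.1.** *Suppose that two time series satisfy (A1)–(A4), and let $k$ be any intermediate sequence.*

(i) *If $r=r'$, then $(P_n)$ and $(P_n')$ are mutually contiguous. Moreover, whenever $j=j_n\to\infty$ and $j\le k$,*
$$\big\|\mathcal L(U_{j:n},\dots,U_{k:n})-\mathcal L(U'_{j:n},\dots,U'_{k:n})\big\|\longrightarrow0 .$$

(ii) *If $r\ne r'$, there are events $\mathcal A_n$ with $P_n(\mathcal A_n)\to1$ and $P_n'(\mathcal A_n)\to0$.*

The examples in Section 4 show that neither (A2) nor the requirement $j\to\infty$ can be dropped. The contiguity is a special case of the following criterion, which also covers local alternatives.

**Theorem 2.2.** *Suppose that two time series, which may depend on $n$, satisfy (A1)–(A3) with constants that do not depend on $n$. If $k$ is intermediate and*
$$\Delta_n:=\int_{1/n}^{k/n}\!\!\int_{1/n}^{k/n}(\Gamma-\Gamma')^2=O(1),$$
*then $(P_n)$ and $(P_n')$ are mutually contiguous.*

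The singularity comes from an estimator of $r$.

**Theorem 2.3.** *For every intermediate $k$ and all $x,y\in(0,1]$ there are functions $\hat r_n$ of $(U_{1:n},\dots,U_{k:n})$ such that $\hat r_n-r(x,y)=O_P((\log k)^{-1/2})$ for every series satisfying (A1)–(A4). This holds uniformly over all series that satisfy the conditions with given constants.*

Finally we compare $P_n$ with the corresponding law $P_n^0$ for independent observations. Define
$$f(\omega):=1+\int e^{i\omega w}g(w)\,dw,\qquad D:=\frac1{4\pi}\int_{-\infty}^\infty\big(f(\omega)-1-\log f(\omega)\big)\,d\omega .\tag{2.5}$$

**Theorem 2.4.** *Under (A1)–(A4), $f$ is bounded away from $0$, $D$ is finite, and for every intermediate $k$,*
$$\frac1{\log k}\log\frac{dP_n}{dP_n^0}\longrightarrow D\quad\text{in }P_n\text{-probability}.$$

Here the likelihood ratio is $\infty$ on a singular part, if there is one. Note that $D>0$ exactly when some $\Lambda_j$ is nonzero.

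## 3. Consequences for statistical tail functionals

Since $X_i=F^{-1}(1-U_i)$ almost surely, the theorems apply to any real statistic
$$T_n=T_n(X_{n:n},\dots,X_{n-k+1:n}).$$
The functional need only be measurable. It may depend on $n$ and on $F$, and it may choose its own threshold among the $k$ largest values. No domain of attraction condition is required. The next two statements are immediate from Theorems 2.1 and 2.4.

**Corollary 3.1.** *Let two series satisfy (A1)–(A4) with the same continuous $F$ and the same $r$.*

(i) *$T_n$ converges in probability to a given constant for one series if and only if it does so for the other. The same equivalence holds for stochastic boundedness.*

(ii) *If $T_n$ ignores the $j_n$ largest observations, where $j_n\to\infty$, then the total variation distance between its laws under the two series tends to $0$.*

Thus consistency, rates of convergence and stochastic expansions of tail procedures depend only on the pair $(F,r)$. In particular, a parameter that can be estimated consistently from the extreme order statistics throughout our class must be a function of $(F,r)$.

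**Corollary 3.2.** *Assume (A1)–(A4) and let $\delta>0$. If an assertion about the $k$ largest observations fails with probability at most $k^{-D-\delta}$ for independent data with d.f. $F$, then it holds with probability tending to $1$ for the time series. This becomes false if $k^{-D-\delta}$ is replaced by $k^{-D+\delta}$.*

So $k^{-D}$ is the critical error probability at which a guarantee proved for independent data carries over, whatever the procedure.

## 4. GARCH and stochastic volatility time series

Let $Z_i$ be i.i.d. standard normal. The squares of a GARCH(1,1) series are
$$X_i=\sigma_i^2Z_i^2,\qquad\sigma_{i+1}^2=\alpha_0+A_i\sigma_i^2,\qquad A_i:=\alpha_1Z_i^2+\beta_1,\tag{4.1}$$
where $\alpha_0,\alpha_1>0$, $\beta_1\in[0,1)$ and $E\log A_0<0$. We take the stationary solution and define $\kappa>0$ by $EA_0^\kappa=1$.

For the second model, divide $\mathbb Z$ into runs by a stationary renewal process whose run length $M$ is bounded and aperiodic. Let $\sigma_i^2$ be constant on each run, with independent standard Pareto values on different runs. The runs, the Pareto values and $(Z_i)$ are independent. For $\epsilon>0$ put
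$$X_i=\sigma_i^2e^{\epsilon Z_i}.\tag{4.2}$$

**Lemma 4.1.** *Both models satisfy (A1)–(A4). In model (4.1),*
$$\Lambda_j(x,y)=E\min(x\Theta_0,y\Theta_j),\qquad\Theta_j:=(A_0\cdots A_{j-1}Z_j^2)^\kappa/E|Z_0|^{2\kappa}.$$
*In model (4.2), with $\lambda:=EM(M-1)/EM$,*
$$r(x,y)=\min(x,y)+\lambda\,e^{-\epsilon^2/2}E\min(xe^{\epsilon Z_0},ye^{\epsilon Z_1}).$$

For (4.1), a change of variables in (2.4) gives $f(\omega)=1+2\operatorname{Re}\sum_{j\ge1}E(\Theta_0^{1/2-i\omega}\Theta_j^{1/2+i\omega})$. In the ARCH(1) case $\beta_1=0$, the exponent $D$ is therefore given by (2.5) with
$$f(\omega)=\frac{1-|m(\omega)|^2}{|1-m(\omega)|^2},\qquad m(\omega):=E(\alpha_1Z_0^2)^{\kappa(1/2+i\omega)}.$$

In model (4.2), $F$ does not depend on the law of $M$, and $r$ depends on it only through $\lambda$. This yields two lower bounds, which hold even when $F$ is known.

**Corollary 4.1.** *Let $k$ be intermediate.*

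(i) *For every $\delta\in(0,1/2)$ there are two series (4.2) with the same marginal d.f. and with extremal indices $\theta<\delta$ and $\theta'>1-\delta$ whose $k$ largest order statistics have mutually contiguous laws. No function of these order statistics estimates the extremal index consistently for both.*

(ii) *Consider (4.2) with fixed $\epsilon$, $M\in\{1,2\}$ and $\lambda\in[1/4,3/4]$. No function of the $k$ largest order statistics estimates $r(1,1)$ with error $o_P((\log k)^{-1/2})$ uniformly in $\lambda$.*

By (ii), the rate in Theorem 2.3 is optimal. The maxima of the two series in (i) have different limit laws, so Theorem 2.1(i) needs $j\to\infty$ for convergence in total variation.

**Remark.** If $\epsilon=0$ in (4.2), then (A1), (A3) and (A4) still hold and $r(x,y)=(1+\lambda)\min(x,y)$. However, the multiplicities of the order statistics now reveal the law of $M$. Hence Theorem 2.1 is false without (A2). Our conditions force each $\Lambda_j$ to be absolutely continuous, so they also exclude linear processes with clustered extremes.

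## 5. Proofs

We group the extremes into bins. Lemma 5.1 shows that the positions inside the bins carry almost no information. Lemma 5.2 applies this to a staggered partition to make the bin counts Gaussian in total variation. Lemma 5.3 deals with the finitely many largest values.

**Proof of Lemma 2.1.** By symmetry consider $j\ge1$. Let $\delta_j(u)$ be the total variation on $(0,u]^2$ of the difference between $\mathcal L(U_0,U_j)$ and Lebesgue measure. Condition (A1) gives $\delta_j(u)\le C\eta^j$, and (A3) gives $\delta_j(u)\le C(u\eta^j+u^{1+1/K})$. Since $\min(\eta^j,u^{1+1/K})\le u\eta^{j/(K+1)}$,
$$\delta_j(u)\le Cu\vartheta^j.\tag{5.1}$$
Grouping $m$-tuples of indices by their smallest and largest member, we obtain for later use
$$E\Big(\sum_{i=1}^L1_{\{U_i\le u\}}\Big)^m\le CL\sum_{j=0}^{L-1}(j+1)^{m-2}(u^2+u\vartheta^j)\le CLu(1+L^{m-1}u),\qquad m=3,4.\tag{5.2}$$

*Upper bounds.* By (A2), $(V_0,V_j)$ has a density $p_j$ on $(v_0,\infty)^2$. Integration by parts, conditionally on $\mathcal G_0$, shows that $\partial_1p_j=p_j\,E((\log q)'(V_0)\mid V_0,V_j)$ in the weak sense, and likewise for $\partial_2p_j$. Let $R=(y,y+1)\times(z,z+1)$ with real $y\ge z\ge v_0$; the case $y<z$ is symmetric. Then $w:=p_j^{1/4}$ satisfies
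$$\int_R\big(w^4+|\partial_1w|^4\big)\le Ce^{-y},\qquad\int_R|\partial_2w|^4\le Ce^{-z}.\tag{5.3}$$
Rescale a horizontal strip of $R$ of height $\tau=e^{-(y-z)/4}$ to the unit square. Morrey's inequality $\sup w^4\le C\int(w^4+|\nabla w|^4)$ then gives $p_j\le Ce^{-y}/\tau$ on $R$.

The isometry $\phi\mapsto e^{-s/2}\phi(e^{-s})$ turns the kernel $\pi_j-1$ into
$$h_j(s,t):=e^{(s+t)/2}\big(p_j(s,t)-e^{-s-t}\big).$$
We have just shown that $|h_j|\le Ce^{-(y-z)/4}$ on $R$, and (5.1) gives $\int_R|h_j|\le Ce^{(y-z)/2}\vartheta^j$. A weighted geometric mean of the resulting bounds on $\int_Rh_j^2$ yields
$$\|h_j\|_{L^2(R)}\le C\vartheta^{j+|y-z|}.\tag{5.4}$$
Summation over unit squares proves (2.2). The Schur test proves (2.1), and hence the identity and the upper bound in (2.3).

*Lower bound.* Regard $\phi$ as a function of $v$ that vanishes on $(0,v_0+1]$, so that $\|\phi\|_2^2=E\phi(V_0)^2$. For integers $m\ge v_0$ let $I_m=(m,m+2)$ and $o_m:=\min_t\int_{I_m}(\phi(v)-t)^2dv$. Let $\Omega_m\in\mathcal G_0$ be the event that $|(\log q)'|\le(2K_2)^{1/4}$ on $I_m$. By (A2), $P(\Omega_m\cap\{V_0\in I_m\})\ge ce^{-m}$. On $\Omega_m$ we have $q\ge c\int_{I_m}q$ throughout $I_m$. Hence every $\mathcal G_0$-measurable $G$ satisfies
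$$E(\phi(V_0)-G)^2\ge c\sum_me^{-m}o_m .$$
The averages $\bar\phi_m=\int_m^{m+1}\phi$ satisfy $\bar\phi_{v_0}=0$ and $(\bar\phi_{m+1}-\bar\phi_m)^2\le2o_m$. Young's convolution inequality gives $\sum e^{-m}\bar\phi_m^2\le C\sum e^{-m}o_m$. As $\|\phi\|_2^2\le\sum e^{-m}(\bar\phi_m^2+o_m)$, it follows that $E(\phi(V_0)-G)^2\ge c\|\phi\|_2^2$.

Let $\gamma_j=\operatorname{Cov}(\phi(V_0),\phi(V_j))$ and $w_i=(1-|i|/m)_+$. Since $w_0=1$, the last bound and (2.1) give
$$c\|\phi\|_2^2\le\operatorname{Var}\sum_iw_i\phi(V_i)=\sum_j\gamma_j\sum_i\Big(w_i^2-\tfrac12(w_{i+j}-w_i)^2\Big)\le2m\sum_j\gamma_j+\frac Cm\|\phi\|_2^2 .$$
A large fixed $m$ gives the lower bound in (2.3).

*The limit kernel.* Assume (A4). For $\tau\ge0$ consider on $R$ the function
$$\varrho(s,t):=e^z\big(e^\tau p_j(s+\tau,t+\tau)-p_j(s,t)\big).$$
By (A4) with $u=e^{-z}$ and $u=e^{-z-\tau}$, its integral over any rectangle in $R$ has modulus at most $8Ke^{-z/K}$. By (5.3) and Hölder's inequality, $\int_R|\nabla\varrho|\le C$. The Poincaré inequality on a grid of mesh $1/m$ gives $\int_R|\varrho|\le C/m+8Km^2e^{-z/K}$, so that $\int_R|\varrho|\le Ce^{-z/(3K)}$. Thus
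$$\int_R|h_j(\cdot+\tau,\cdot+\tau)-h_j|\le Ce^{(y-z)/2-z/(3K)}.$$
Since $h_j$ is bounded, a geometric mean with (5.4) gives
$$\|h_j(\cdot+\tau,\cdot+\tau)-h_j\|_{L^2(R)}\le C\vartheta^{j+|y-z|+\min(y,z)}.$$
Therefore $h_j(\cdot+\tau,\cdot+\tau)$ converges locally in $L^2$ as $\tau\to\infty$. The limit is invariant under diagonal shifts, so it has the form $g_j(s-t)$. It inherits both the last bound and (5.4). Put $g:=\sum_{j\ne0}g_j$. Summation over $j$ and over unit squares gives the bounds on $g$ and the first part of (2.4). Finally, the convergence shows that $\Lambda_j$ has density $(xy)^{-1/2}g_j(\log(y/x))$ away from the axes. As $\Lambda_j(x,y)\le\min(x,y)$, the second part follows. □

We now fix some notation. Let $N(t):=\#\{1\le i\le n: nU_i\le t\}$ and
$$t_b:=b^{20},\qquad s_b:=(t_{b-1}+t_b)/2,\qquad\mu_b:=t_b-t_{b-1}\asymp b^{19}.$$
Choose $d=d_n$ with either $s_d\in[2k,3k]$ (the *large choice*) or $s_d\in[k/3,k/2]$ (the *small choice*). Let $\xi$ be the unordered collection of the points $nU_i\le s_d$, $1\le i\le n$. Write $\mathsf P,\mathsf P',\mathsf P^0$ for its laws under the two series and under independence.

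By (2.1), $\operatorname{Var}N(s_d)\le Ck$. So, with probability tending to $1$, $\xi$ determines $(U_{1:n},\dots,U_{k:n})$ under the large choice and is determined by it under the small choice. Below $a$ is an integer with $2\le a\le d$. The symbol $\varepsilon_a$ denotes a bound $Ca^{-1/8}+o(1)$, where $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $a$ and over series with given constants. Lemmas 5.1–5.3 use only (A1)–(A3).

**Lemma 5.1.** *Take as bins either $(t_{b-1},t_b]$, $a\le b\le d$, or $(s_{b-1},s_b]$, $a<b\le d$. Replace every $nU_i$ that lies in a bin by an independent variable that is uniform on this bin. This changes the law of the unordered collection $\{nU_1,\dots,nU_n\}$ by at most $\varepsilon_a$ in total variation.*

**Proof.** *Step 1: reduction to independent units.* Put $l:=\lceil3\log n/|\log\eta|\rceil$ and cut $\mathbb Z$ into blocks of length $l$, one of which starts at $1$. Sort the complete blocks in $\{1,\dots,n\}$ into four classes according to their number modulo $4$. The remaining indices up to $n$ form a fifth class.

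We randomize one class at a time and call it active. It suffices to bound the change in the joint law of the inactive $Y_i$, $-l<i\le n+l$, in time order, and the unordered active points. Indeed, the randomization of the other classes can be applied to this pair afterwards.

For one of the first four classes, a *unit* is an active block together with its two neighbouring blocks. By (A1), the law of $m$ consecutive $Y_i$ is within $mK\eta^l$ of the corresponding law for the stationary Markov chain of order $l$ with the same $(l+1)$-dimensional marginals. For that chain the active blocks are independent given the inactive variables, and each depends only on its neighbours.

Apply this comparison to the whole stretch and to each unit. At a cost $Cn\eta^l$ we may then assume that the active blocks are drawn independently from their true conditional laws given their neighbours. The distance to be bounded is now the expectation of a $[0,1]$-valued function of the neighbours. Since the units are $l$ apart, at a further cost $n\beta(l)$ we may assume that they are i.i.d. with their true law. For the fifth class there is a single unit, the whole stretch, and no approximation is needed.

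*Step 2: a chain rule.* Condition on the inactive variables of the units, on which active points lie in which bin, and on the active points outside all bins. By Pinsker's inequality it suffices to show that the expected Kullback–Leibler divergence of the unordered active points from their randomized version is at most $Ca^{-1/4}$. By the chain rule and convexity, this divergence is at most $\sum_b\mathcal K_b$. Here $\mathcal K_b$ is the expected divergence for bin $b$ alone, when all active points outside that bin are revealed as well, with their indices.

Fix $b$. Let $J$ be the set of active indices in this bin, and let $x_i\in(0,1]$, $i\in J$, be their linearly rescaled positions. For $i\in H\subset J$ let $q_i^H$ be the conditional density of $x_i$ given the revealed data and $(x_j)_{j\in J\setminus H}$.

List the positions in uniformly random order and use the chain rule, a device known from Radhakrishnan (1997). Revealing also the indices already listed can only increase each term. If $H$ is the set of the remaining indices, the next position then has density $|H|^{-1}\sum_{i\in H}q_i^H$. Bounding the divergence by the $\chi^2$-distance, we get
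$$\mathcal K_b\le E\sum_{\emptyset\ne H\subset J}\binom{|J|}{|H|}^{-1}\frac{\|\sum_{i\in H}(q_i^H-1)\|_2^2}{|H|^2}=\int_0^1E\,\frac{\|\sum_{i\in H_t}(q_i^{H_t}-1)\|_2^2}{|H_t|}\,\frac{dt}t .\tag{5.5}$$
Here $H_t$ retains each element of $J$ independently with probability $t$, $0/0:=0$, and the equality is the beta integral.

*Step 3: the variance bound.* The sum over $H_t$ splits into i.i.d. contributions of the units. Let $\zeta$ be the contribution of one unit and $N_b$ its number of active points in the bin. For bounded $\phi$,
$$E\Big(1_{\{i\in H_t\}}\int\phi\,q_i^{H_t}\Big)=E\big(1_{\{i\in H_t\}}\phi(x_i)\big)=P\{i\in H_t\}\int\phi,$$
because $U_i$ is uniform. Thus $E\zeta=0$. Moreover $\zeta=0$ if the unit does not meet $H_t$. Hence, given the set of units that meet $H_t$, their contributions are i.i.d. and centered. Their number is at most $|H_t|$, and each unit meets $H_t$ with probability at least $tP\{N_b\ge1\}$. So the last expectation in (5.5) is at most
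$$P\{H_t\ne\emptyset\}\,\frac{E\|\zeta\|_2^2}{tP\{N_b\ge1\}},\qquad\text{where }P\{H_t\neq\emptyset\}\le\min(1,t\mu_b).$$

Let $\bar q_i$ be the density of $x_i$ given $\mathcal G_i$ and $i\in J$ in the original series. Let $S^{(i)}$ be the variable $S_1$ of (A2) at time $i$. The length of the bin is at most $C/b$ times its left endpoint, so
$$\|\bar q_i-1\|_2^2\le\Big(\int|\bar q_i'|\Big)^2\le\int\frac{(\bar q_i')^2}{\bar q_i}\le\frac C{b^2}E\big((1+S^{(i)})^2\mid\mathcal G_i,\ i\in J\big).$$
Each $q_i^H$ is a conditional expectation of $\bar q_i$, and $N_b$ is part of the revealed data. The inequalities of Jensen and Cauchy–Schwarz together with (A2) give
$$E\|\zeta\|_2^2\le\frac{Ct}{b^2}E\Big(N_b\sum_i1_{\{i\in J\}}(1+S^{(i)})^2\Big)\le\frac{Ct}{b^2}\big(EN_b^3\,EN_b\big)^{1/2},$$
where the sum runs over the unit. By Hölder's inequality, $P\{N_b\ge1\}\ge(EN_b)^{3/2}(EN_b^3)^{-1/2}$. Consequently
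$$\mathcal K_b\le C\,\frac{\log b}{b^2}\,\frac{EN_b^3}{EN_b}\le C\,\frac{\log b}{b^2}\Big(\frac{EN_b^4}{EN_b}\Big)^{2/3}.$$
By (5.2), $EN_b^4/EN_b\le Cb(1+l^3t_b/n)\le Cb\log^3b$, since $x^{-1}\log^3x$ decreases on $[t_2,n]$. Therefore $\sum_b\mathcal K_b\le C\sum_{b\ge a}b^{-4/3}\log^3b\le Ca^{-1/4}$. □

Consider the cells $\mathcal C_a=(0,s_a]$ and $\mathcal C_b=(s_{b-1},s_b]$, $a<b\le d$, with lengths $\nu_b\ge b^{19}/2$. Let $\mathbf z$ be the vector of standardized counts $z_b=(\#(\xi\cap\mathcal C_b)-\nu_b)/\nu_b^{1/2}$. Define $\tilde{\mathbf z}$ in the same way after adding independent uniform variables on $(-1/2,1/2)$ to $N(s_a),\dots,N(s_d)$. This smoothing of counts is used as in Carter (2002). Then $\mathbf z$ is a function of $\tilde{\mathbf z}$, and $|\mathbf z-\tilde{\mathbf z}|\le C$.

On $L^2(0,t_d)$ let $\Gamma_n$ be the operator with kernel $n^{-1}\Gamma(x/n,y/n)$. Let $\mathbf S$ be the orthogonal projection onto the span of $e_b:=\nu_b^{-1/2}1_{\mathcal C_b}$, $a\le b\le d$. Let $\mathbf T$ be the projection onto the functions that are constant on $(0,t_{a-1}]$ and on each $(t_{b-1},t_b]$, $a\le b\le d$. Put
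$$\mathbf B:=\mathbf S\mathbf T,\qquad\mathbf A:=\mathbf B\Gamma_n\mathbf B^*,$$
and identify $\mathbf A$ with its matrix in the basis $(e_b)$. By (2.3), the eigenvalues of $I+\mathbf A$ lie in $[c,C]$. We shall use that the Kullback–Leibler divergence between two centered normal laws with covariance matrices $\ge cI$ is at most $C$ times the squared Hilbert–Schmidt distance of these matrices.

**Lemma 5.2.** $\ \|\mathcal L(\tilde{\mathbf z})-\mathcal N(0,I+\mathbf A)\|\le\varepsilon_a$.

**Proof.** By Lemma 5.1 for the first system of bins we may assume the following. Given all $N(t_b)$, the differences $N(s_b)-N(t_{b-1})$ are independent and binomial with parameters $m_b=N(t_b)-N(t_{b-1})$ and $1/2$. By the local de Moivre–Laplace theorem, such a variable plus the uniform noise is within $C(\mu_b^{-1/2}+|m_b-\mu_b|/\mu_b)$ of $\mathcal N(m_b/2,\mu_b/4)$ in total variation. By (2.1) the expected sum of these errors is at most $C\sum_{b\ge a}\mu_b^{-1/2}$.

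Hence the smoothed variables $N(s_b)-s_b$ may be replaced by $\frac12\mu_b^{1/2}(\Psi_b+G_b)$. Here $G$ is an independent standard normal vector and
$$\Psi:=\sum_{i=1}^n\big(\psi(nU_i)-E\psi(nU_i)\big),\qquad\psi_b(x):=\mu_b^{-1/2}\big(1_{\{x\le t_{b-1}\}}+1_{\{x\le t_b\}}\big),\quad a\le b\le d .$$
For every Borel set $\mathcal A$, the first three derivatives of $z\mapsto P\{z+G\in\mathcal A\}$ in any unit direction are bounded by an absolute constant. We apply Lindeberg's method to these functions.

Split $\{1,\dots,n\}$ into $m=\lfloor n/(L+l)\rfloor$ blocks of length $L=\lceil n^{3/20}\rceil$, separated by gaps of length $l$, and a remainder. We have $nE|\psi(nU_0)|^2\le4\sum_bt_b/\mu_b\le Cd^2\le Cn^{1/10}$. By (2.1), the gaps and the remainder contribute to $\Psi$ a vector with second moment at most
$$Cd^2(l/L+L/n)\longrightarrow0,\tag{5.6}$$
so they can be omitted. The blocks can be made independent at a cost $m\beta(l)$. Next,
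$$|\psi(x)|\le C\sum_bb^{-9}1_{\{x\le t_b\}},$$
where $b$ runs through $a,2a,4a,\dots$ up to $2d$. By Minkowski's inequality and (5.2), the centered sum $\Psi^{(1)}$ over one block satisfies, with the same range of $b$,
$$\big(mE|\Psi^{(1)}|^3\big)^{1/3}\le C\sum_b\big(b^{-7/3}+b^{13/3}L^{2/3}n^{-1/3}\big)\le C\big(a^{-7/3}+n^{-1/60}\big).$$
A centered normal vector with the covariance of $\Psi^{(1)}$ has third absolute moment at most $CE|\Psi^{(1)}|^3$. Replacing the blocks one at a time by such vectors, we find that $\Psi+G$ is within $\varepsilon_a$ of $\mathcal N(0,I+m\operatorname{Cov}\Psi^{(1)})$.

By (2.1), the Hilbert–Schmidt distance between $m\operatorname{Cov}\Psi^{(1)}$ and the matrix $(\langle\psi_b,(I+\Gamma_n)\psi_{b'}\rangle)$ is also bounded by (5.6). So we may use the latter matrix instead.

Finally, $\frac12\mu_b^{1/2}\psi_b=\mathbf T1_{(0,s_b]}$, and the functions $(I-\mathbf T)1_{(0,s_b]}$ are orthogonal with squared norms $\mu_b/4$. The normal approximation to the smoothed $N(s_b)-s_b$ therefore has covariances $\langle1_{(0,s_b]},(I+\mathbf T\Gamma_n\mathbf T)1_{(0,s_{b'}]}\rangle$. Taking differences and standardizing gives the assertion. □

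Let $\Pi$ be the Markov kernel that replaces the points in $\mathcal C_a$ by independent uniform points in $\mathcal C_a$. Call an event *trimmed* if it depends on these points only through their number. Let $\bar{\mathsf P}$ be the law obtained by drawing the cell counts from $\mathsf P$ and filling all cells with independent uniform points. Lemma 5.1 for the second system of bins gives
$$|\mathsf P(\mathcal B)-\bar{\mathsf P}(\mathcal B)|\le\varepsilon_a\quad\text{for all trimmed }\mathcal B.\tag{5.7}$$

**Lemma 5.3.** *Fix $a$.*

(i) *The sequences $\mathsf P$ and $\mathsf P\Pi$ are mutually contiguous.*

(ii) *Let $\mathsf Q$ be any sequence of laws of $\xi$ with $\mathsf Q\Pi(\mathcal A_n)\to0$. Then there are trimmed events $\mathcal B_n$ with $\mathsf Q(\mathcal B_n)\to0$ and $\mathsf P(\mathcal A_n\setminus\mathcal B_n)\to0$.*

**Proof.** (i) We work with the law $P$ of the sequence $(Y_i)$ in time order. Put $u=s_a/n$. Let $Q_i$ be $P$ conditioned on $U_i\le u$, and let $\tilde Q_i$ arise from it by replacing $U_i$ with an independent uniform variable $U^*$ on $(0,u]$. Then $dQ_i/d\tilde Q_i=\bar q(U_i)$, where $\bar q$ is the conditional density of $U_i$, given $\mathcal G_i$ and $U_i\le u$, with respect to the law of $U^*$.

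Let $\rho\ge1$ and $s>0$, and take $S_\rho$ at time $i$. Under $Q_i$, with probability at least $1-2e^{-\rho}-K_\rho s^{-4}$, both $U_i$ and $U^*$ lie in $[e^{-\rho}u,u]$ and $S_\rho\le s$. In that case $\bar q$ varies on this interval by at most the factor $e^{\rho(s+1)}$, whence
$$\bar q(U_i)\le2e^{\rho(s+1)},\qquad\bar q(U^*)\ge e^{-\rho(s+1)}\bar q(U_i).$$
Also $Q_i\{\bar q(U_i)\le\delta\}\le\delta$. So for each $\delta>0$ there is a constant $C_\delta$, independent of $n$ and $i$, such that all measurable $0\le\phi\le1$ satisfy
$$Q_i\phi\le C_\delta\tilde Q_i\phi+\delta,\qquad\tilde Q_i\phi\le C_\delta Q_i\phi+\delta .$$

Let $\Pi_j$ resample only the $j$th, in time order, of those $U_1,\dots,U_n$ that are at most $u$, if it exists. Let $\mathcal E_{ij}$ be the event that its index is $i$. Then
$$P(\mathcal A\cap\{N(s_a)\ge j\})=\frac{s_a}n\sum_{i=1}^nQ_i(\mathcal A\cap\mathcal E_{ij}),$$
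and the same identity holds with $P\Pi_j$ and $\tilde Q_i$. On $\{N(s_a)<j\}$ the two laws agree. Hence $P$ and $P\Pi_j$ are mutually contiguous.

Contiguity is transitive and is preserved by Markov kernels, so $P$ and $P\Pi_1\cdots\Pi_m$ are mutually contiguous for each fixed $m$. On $\{N(s_a)\le m\}$ the latter law agrees with $P\Pi$. The complement has probability at most $s_a/m$ under all these laws. This proves (i).

(ii) Put $\delta_n=(\mathsf Q\Pi(\mathcal A_n))^{1/2}$ and $\mathcal B_n=\{\xi:\Pi(\xi,\mathcal A_n)>\delta_n\}$. This event is trimmed, $\mathsf Q(\mathcal B_n)\le\delta_n$, and $\mathsf P\Pi(\mathcal A_n\setminus\mathcal B_n)\le\delta_n$. Now apply (i). □

Let $\Gamma_n^\circ$ be the kernel $\Gamma_n$ restricted to $(t_{a-1},t_d]^2$. The operator $\mathbf T(\Gamma_n-\Gamma_n^\circ)\mathbf T$ has rank at most two and bounded norm, so
$$\|\mathbf A-\mathbf B\Gamma_n^\circ\mathbf B^*\|_2\le C.\tag{5.8}$$

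**Proof of Theorem 2.2.** Take the large choice of $d$. By (5.8) and (2.2), $\|\mathbf A-\mathbf A'\|_2^2\le C(\Delta_n+1)$. Hence the divergence of $\mathcal N(0,I+\mathbf A)$ from $\mathcal N(0,I+\mathbf A')$ is bounded by a constant $C_0$ that depends on neither $n$ nor $a$.

Suppose that $\mathsf P'(\mathcal A_n)\to0$, and fix a large $a$. Lemma 5.3(i) for the second series gives $\mathsf P'\Pi(\mathcal A_n)\to0$. By Lemma 5.3(ii) there are trimmed $\mathcal B_n$ with $\mathsf P'(\mathcal B_n)\to0$ and $\mathsf P(\mathcal A_n\setminus\mathcal B_n)\to0$.

Let $\phi_n(\tilde{\mathbf z})$ be the probability of $\mathcal B_n$ when the cells are filled uniformly according to the counts encoded by $\tilde{\mathbf z}$; put $\phi_n=0$ for impossible counts. Let $\alpha_n$ and $\alpha_n'$ be the integrals of $\phi_n$ under the two normal laws. By (5.7) and Lemma 5.2, $\alpha_n'\le Ca^{-1/8}+o(1)$ and $\mathsf P(\mathcal B_n)\le\alpha_n+\varepsilon_a$. The data processing inequality gives $\alpha_n\log(1/\alpha_n')\le C_0+\log2$. Therefore
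$$\limsup_{n\to\infty}\mathsf P(\mathcal A_n)\le Ca^{-1/8}+\frac{C_0+\log2}{\log(a^{1/8}/C)}.$$
Let $a\to\infty$, and then exchange the roles of the two series. □

For an even $\chi\in L^2(\mathbb R)$ let $\mathbf W_\chi$ be the operator with kernel $(xy)^{-1/2}\chi(\log(y/x))$ on $(t_{a-1},t_d]^2$. With $\ell:=\log(t_d/t_{a-1})=\log k+O(\log a)$,
$$\operatorname{tr}(\mathbf W_\chi\mathbf W_{\tilde\chi})=\int(\ell-|w|)_+\,\chi(w)\tilde\chi(w)\,dw .\tag{5.9}$$
Under (A4), (5.8) and (2.4) give
$$\|\mathbf A-\mathbf B\mathbf W_g\mathbf B^*\|_2\le C.\tag{5.10}$$

**Lemma 5.4.** *Both $\|\mathbf B\mathbf W_\chi\mathbf B^*-\mathbf W_\chi\|_2^2$ and $\|\mathbf B^*\mathbf W_\chi\mathbf B-\mathbf W_\chi\|_2^2$ are $o(\log k)$. They are $O(1)$ if $\chi$ has a weak derivative in $L^2$.*

**Proof.** Both norms are at most $2\|(I-\mathbf S)\mathbf W_\chi\|_2+2\|(I-\mathbf T)\mathbf W_\chi\|_2$. Let $\omega_\chi$ be the $L^2$ modulus of continuity of $\chi$. The bin with index $b$ of either system has logarithmic length at most $C/b$. Its contribution to the corresponding squared norm is therefore at most $Cb^{-1}(b^{-2}\|\chi\|_2^2+\omega_\chi(C/b)^2)$. The boundary pieces $\mathcal C_a$ and $(s_d,t_d]$ contribute at most $C\|\chi\|_2^2$. Sum over $b\le d$, using $\omega_\chi(h)\to0$ in general and $\omega_\chi(h)\le h\|\chi'\|_2$ in the second case. □

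**Proof of Theorem 2.3.** By (2.4), $r(x,y)=\min(x,y)+\int\chi g$, where $\chi$ is the even part of $w\mapsto\min(xe^{w/2},ye^{-w/2})$. The functions $\chi$, $\chi'$ and $w\chi(w)$ belong to $L^2$. Take the small choice of $d$ and $a=\lceil\log k\rceil$. Let $\mathbf H$ be the matrix of $\mathbf S\mathbf W_\chi\mathbf S$, and put
$$\hat r_n:=\min(x,y)+\ell^{-1}\big(\mathbf z^\top\mathbf H\mathbf z-\operatorname{tr}\mathbf H\big)$$
if $N(s_d)<k$, and $\hat r_n:=0$ otherwise.

By Lemma 5.2 we may treat $\tilde{\mathbf z}$ as $\mathcal N(0,I+\mathbf A)$-distributed. Since $\|\mathbf H\|_2^2\le\ell\|\chi\|_2^2$, replacing $\mathbf z$ by $\tilde{\mathbf z}$ changes the quadratic form by at most $C(|\mathbf H\tilde{\mathbf z}|+\|\mathbf H\|_2)=O_P(\ell^{1/2})$. The variable $\tilde{\mathbf z}^\top\mathbf H\tilde{\mathbf z}-\operatorname{tr}\mathbf H$ has variance $O(\ell)$. By (5.10), Lemma 5.4 and (5.9), its mean is
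$$\operatorname{tr}(\mathbf W_\chi\mathbf A)=\operatorname{tr}(\mathbf B^*\mathbf W_\chi\mathbf B\,\mathbf W_g)+O(\ell^{1/2})=\ell\int\chi g+O(\ell^{1/2}).$$
All these bounds are uniform, and $\ell\sim\log k$. □

**Proof of Theorem 2.1.** Part (ii) follows from Theorem 2.3 at a point where $r$ and $r'$ differ.

If $r=r'$, then $g=g'$, and $\Gamma-\Gamma'$ is square integrable on $(0,u_0)^2$ by (2.4). Theorem 2.2 gives the contiguity. Moreover, for the large choice of $d$,
$$\|\mathbf A-\mathbf A'\|_2^2\le\int_0^{t_d/n}\!\!\int_0^{t_d/n}(\Gamma-\Gamma')^2\longrightarrow0 .$$
By Lemma 5.2 and (5.7), $\mathsf P$ and $\mathsf P'$ differ by at most $Ca^{-1/8}+o(1)$ on trimmed events. For fixed $a$, the event $\{N(s_a)<j,\ N(s_d)\ge k\}$ has probability tending to $1$. Its intersection with any event concerning $(U_{j:n},\dots,U_{k:n})$ is trimmed. Let $n\to\infty$ and then $a\to\infty$. □

**Proof of Theorem 2.4.** Fix $a$ and take either choice of $d$.

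*Step 1: the Gaussian likelihood ratio.* We use the moment method for Szegő's theorem, as in Kac (1954). For $m\ge2$, dominated convergence gives $\ell^{-1}\operatorname{tr}\mathbf W_g^m\to g^{*m}(0)=(2\pi)^{-1}\int(f-1)^m$. By (5.10) and Lemma 5.4, $\|\mathbf A-\mathbf W_g\|_2=o(\ell^{1/2})$. Both operators have bounded operator norm and Hilbert–Schmidt norm $O(\ell^{1/2})$. Hence $\ell^{-1}\operatorname{tr}\mathbf A^m$ has the same limit.

Let $\lambda_i$ be the eigenvalues of $\mathbf A$. The measure with mass $\lambda_i^2/\log k$ at each $\lambda_i$ is supported in $[c-1,C]$. By the convergence of moments it tends weakly to the image of $(2\pi)^{-1}(f-1)^2d\omega$ under $f-1$. Since $f$ is continuous, it follows that $f$ is bounded away from $0$, that $D<\infty$, and that
$$\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)=(D+o(1))\log k .$$
Let $\varphi_{\mathbf A}$ be the density of $\mathcal N(0,I+\mathbf A)$. Under this law $\log(\varphi_{\mathbf A}/\varphi_0)$ has the mean just displayed and variance $\frac12\sum\lambda_i^2=O(\log k)$.

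*Step 2: the likelihood ratio of the counts.* Let $\tilde p$ and $\tilde p^0$ be the densities of $\tilde{\mathbf z}$ for the time series and for independent data. Then $\mathcal R:=(\tilde p/\tilde p^0)(\tilde{\mathbf z})$ is the likelihood ratio of the cell counts, and $d\bar{\mathsf P}=\mathcal R\,d\mathsf P^0$. By Lemma 5.2, $(\tilde p/\varphi_{\mathbf A})(\tilde{\mathbf z})\in[1/2,2]$ outside an event of probability $\varepsilon_a$.

Write $\mathrm{Po}_\nu$ for the Poisson probabilities. Under independence the counts $n_b$ have the multinomial probability
$$\frac{\mathrm{Po}_{n-s_d}(n-N(s_d))}{\mathrm{Po}_n(n)}\prod_b\mathrm{Po}_{\nu_b}(n_b).$$
For the time series, (2.1) and Chebyshev's inequality show that $|\tilde z_b|\le b$ for all $b$ and $|N(s_d)-s_d|\le n^{1/2}$, outside an event of probability $C/a+o(1)$. When these inequalities hold, Stirling's formula shows that the first factor is bounded away from $0$ and $\infty$, and that
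$$\log\mathrm{Po}_{\nu_b}(n_b)=-\tfrac12\log(2\pi\nu_b)-\tfrac12\tilde z_b^2+O(b^3\nu_b^{-1/2}).$$
The errors are summable, so $\log(\tilde p^0/\varphi_0)(\tilde{\mathbf z})=O(1)$. Together with Step 1 and Lemma 5.2 this gives, for every $\delta>0$,
$$\limsup_{n\to\infty}\mathsf P\{\mathcal R\notin[k^{D-\delta},k^{D+\delta}]\}\le Ca^{-1/8}.\tag{5.11}$$

*Step 3: the order statistics.* Let $\mathcal R^*=dP_n/dP_n^0$. For the large choice of $d$ consider
$$\mathcal A_n=\{\mathcal R^*>k^{D+2\delta},\ \mathcal R\le k^{D+\delta},\ N(s_d)\ge k\},$$
which is an event concerning $\xi$. Then $\bar{\mathsf P}\Pi(\mathcal A_n)=\bar{\mathsf P}(\mathcal A_n)\le k^{D+\delta}k^{-D-2\delta}\to0$. Lemma 5.3(ii) with $\mathsf Q=\bar{\mathsf P}$ and (5.7) give $\limsup\mathsf P(\mathcal A_n)\le Ca^{-1/8}$. By (5.11), $\limsup P_n\{\mathcal R^*>k^{D+2\delta}\}\le Ca^{-1/8}$.

For the small choice of $d$, the event $\mathcal B_n=\{\mathcal R\ge k^{D-\delta},\ N(s_d)<k\}$ depends only on $(U_{1:n},\dots,U_{k:n})$, and $P_n^0(\mathcal B_n)\le k^{-D+\delta}$. Hence, by (5.11),
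$$P_n\{\mathcal R^*<k^{D-2\delta}\}\le P_n(\mathcal B_n^c)+k^{D-2\delta}P_n^0(\mathcal B_n)\le Ca^{-1/8}+o(1).$$
Let $a\to\infty$ in both bounds. □

**Proof of Lemma 4.1.** Here the constants depend on the model. We use two known facts about (4.1). The series is geometrically β-mixing [Francq and Zakoïan (2006)]. Moreover, since $A_0$ has a density and moments of all orders, there are $c_1,\delta>0$ with
$$P\{\sigma_0^2>x\}=c_1x^{-\kappa}+O(x^{-\kappa-\delta}),\qquad x>0\tag{5.12}$$
[Goldie (1991), Theorem 4.7; see also (4.2) in Drees (2000)]. In model (4.2), (5.12) holds with $c_1=\kappa=\delta=1$. In either model, for $G\ge0$ independent of $\sigma_0$,
$$P\{\sigma_0^2G>x\}=c_1x^{-\kappa}EG^\kappa+O(x^{-\kappa-\delta}EG^{\kappa+\delta}),\qquad P\{\sigma_0^2G>x\}\le Cx^{-\kappa}EG^\kappa.\tag{5.13}$$
In particular, $F^{-1}(1-u)=(c_2/u)^{1/\kappa}(1+O(u^{\delta/\kappa}))$ as $u\downarrow0$, for some $c_2>0$.

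*The marginal law.* In both models $\log X_0-\log\sigma_0^2$ is independent of $\sigma_0$ and has a smooth density $\varphi$. If $\chi$ is smooth and $\int(|\chi|+|\chi'|)e^{\kappa z}dz<\infty$, then (5.12) and dominated convergence give, as $y\to\infty$,
$$e^{\kappa y}E\chi(y-\log\sigma_0^2)=-e^{\kappa y}\int\chi'(z)P\{\log\sigma_0^2>y-z\}\,dz\longrightarrow c_1\kappa\int\chi(z)e^{\kappa z}dz .$$
Apply this to $\varphi$, $\varphi'$ and the survival function of $\varphi$. It follows that the map $\log X_0\mapsto V_0$ has a first derivative tending to $\kappa$ and an eventually bounded second derivative. So, for large $v_0$, it suffices to check (A2) in the coordinate $\log X_0$. Taking $\chi(z)=e^{4z}\varphi(z)$ in model (4.1) and $\chi(z)=z^8\varphi(z)$ in model (4.2) shows also that $E(Z_0^8\mid X_0=x)$ is bounded for large $x$.

*Model (4.1).* Take $W_i$ constant. Given the infinite past, $X_0$ is $\sigma_0^2$ times a $\chi_1^2$ variable. The quantity $\sigma_0^2-\beta_1^l\sigma_{-l}^2\ge\alpha_0$ is a function of $X_{-l},\dots,X_{-1}$. Using it in place of $\sigma_0^2$ changes the conditional law by at most $\min(1,C\beta_1^l\sigma_{-l}^2)$, whose expectation decays geometrically by (5.12). By convexity this proves the second part of (A1).

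If $X_0$ is replaced by $x$ and the other observations are kept, then $\sigma_j^2$ becomes $\sigma_j^2(x)=\sigma_j^2+\alpha_1\beta_1^{j-1}(x-X_0)$ for $j\ge1$. Given the past and $X_1,\dots,X_m$, the density of $\log X_0$ has at $\log x$ the logarithmic derivative
$$\frac12-\frac x{2\sigma_0^2}+\sum_{j=1}^m\frac{\alpha_1\beta_1^{j-1}x}{2\sigma_j^2(x)}\Big(\frac{X_j}{\sigma_j^2(x)}-1\Big).$$
For $|\log(x/X_0)|\le\rho$ we have $\sigma_j^2(x)\ge e^{-\rho}\sigma_j^2$, and always $\sigma_j^2\ge\alpha_1X_0A_1\cdots A_{j-1}$. So the expression is dominated termwise by
$$e^{3\rho}\Big(1+Z_0^2+\sum_{j\ge1}(1+Z_j^2)\prod_{i=1}^{j-1}\frac{\beta_1}{A_i}\Big).$$
The series is independent of $X_0$ and has a finite fourth moment. Thus the logarithmic derivatives converge locally uniformly as $m\to\infty$. The conditional laws converge weakly by martingale convergence, so the formula with $m=\infty$ holds given $\mathcal G_0$. This proves (A2).

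Next write $X_j=\sigma_0^2G_j+R_j$ with $G_j=A_0\cdots A_{j-1}Z_j^2$. Here $R_0=0$, $0\le R_j\le X_j$, and $R_j$ is independent of $X_0$. By (5.13),
$$P\{X_0>x,X_j>x\}\le Cx^{-2\kappa}+Cx^{-\kappa}E(G_0G_j)^{\kappa/2}\le Cx^{-2\kappa}+Cx^{-\kappa}(EA_0^{\kappa/2})^j .$$
Since $EA_0^{\kappa/2}<1$, (A3) follows.

The event that $U_0\le ux$ and $R_j>u^{1/(2\kappa)}F^{-1}(1-uy)$ has probability $O(u^{3/2})$. Outside it, omitting $R_j$ amounts to changing the threshold for $X_j$ by a factor $1+O(u^{1/(2\kappa)})$. Apply (5.13) to $G=\min(x^{1/\kappa}G_0,y^{1/\kappa}G_j)\le Z_0^2$. This gives (A4) with the stated $\Lambda_j$, uniformly in $j,x,y$.

*Model (4.2).* Let $W_i$ consist of $\sigma_i$ and the remaining length of the current run. Then $(Y_i)$ is Markov. The remaining length is a finite, irreducible, aperiodic chain, and later runs depend on the past only through it. Hence (A1) holds. Given $\mathcal G_0$, $\log X_0$ is normal with mean $\log\sigma_0^2$ and variance $\epsilon^2$, which gives (A2).

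The indices $0$ and $j\ge1$ lie in the same run with probability $E(M-j)_+/EM$. Otherwise $X_0$ and $X_j$ are independent with d.f. $F$. As $M$ is bounded, (A3) follows. Condition (A4) follows from (5.13) with $G=\min(xe^{\epsilon Z_0},ye^{\epsilon Z_j})$. The probabilities of sharing a run add up over $j\ne0$ to $\lambda$, which gives the formula for $r$. □

**Proof of Corollary 4.1.** Let $M^*$ have the size-biased law of $M$, so that $\lambda=EM^*-1$ and $1/EM=E(1/M^*)$.

(i) The maxima of the complete runs are i.i.d., and a sample of size $n$ contains $(1+o_P(1))n/EM$ runs. By (5.13) the extremal index is
$$\theta=e^{-\epsilon^2/2}\,E\Big(\max_{1\le i\le M}e^{\epsilon Z_i}\Big)\Big/EM .$$
This is at least $E(1/M^*)$ and tends to $E(1/M^*)$ as $\epsilon\downarrow0$.

For the first series let $M^*$ be uniform on $\{m,m+1\}$ with $m>1/\delta$, and take $\epsilon$ so small that $\theta<\delta$. For the second use the same $\epsilon$, and let $M^*$ take the values $1$ and $m'$ with mean $m+1/2$. For large $m'$ we get $\theta'\ge P\{M^*=1\}>1-\delta$. The two series have the same $F$ and the same $r$, so Theorem 2.1 applies.

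(ii) The proof of Lemma 4.1 shows that the conditions hold with constants independent of $\lambda\in[1/4,3/4]$, and that $\Gamma+1$ is $\lambda$ times a fixed kernel. For $\lambda=1/2$ and $\lambda'=1/2+(\log k)^{-1/2}$, (2.2) therefore gives $\Delta_n=O(1)$. By Theorem 2.2 the two sequences of laws are mutually contiguous. Their values of $r(1,1)$ differ by a fixed positive multiple of $(\log k)^{-1/2}$, so no estimator has error $o_P((\log k)^{-1/2})$ under both. □
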